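\documentclass[11pt]{article}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[labelfont=bf]{caption}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\newcommand{\dd}{\mathbf{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\set}[1]{\left\{ #1 \right\}}

\title{Delegation Games with Independent Types\\ Always Have a Pure Nash Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a delegation game, each member of a social network either spends effort on casting her own vote or hands it to a neighbor, who may pass it on. Bloembergen, Grossi and Lackner introduced these games as a model of liquid democracy with independent voter types. They proved that pure Nash equilibria exist if types are deterministic or voting is effortless, and left the general case open. We prove that every game in their model has a pure Nash equilibrium. Suitably ordered best responses reach one from direct voting, with at most two moves per agent. The proof only needs the probabilities $p_{i,j}$ that two agents share their type to have the form $2p_{i,j}-1=y_iy_j$. For joint type distributions with all $p_{i,j}$ strictly between $1/2$ and $1$, this condition is also necessary for equilibria to exist under all directed networks, accuracies and efforts. Finally, we study best responses started from direct voting. With deterministic types they converge in every order. With independent types they converge almost surely in random order, but can cycle in a fixed order.
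\end{abstract}

\section{Introduction}

Under liquid democracy, an agent who does not wish to study an issue may entrust her vote to someone she knows, and that person may entrust it to someone else. The agent thus chooses her proxy, but not the person who finally votes for her, who is called her guru. One change of mind can alter the guru of many agents and prompt further changes. It is therefore not clear that there is any pattern of delegations which nobody wants to revise.

\citet{BGL19} made this question precise by defining \emph{delegation games}. Each agent has a hidden binary type, drawn independently of the other types, and wants the ballot cast on her behalf to match it. Voting costs effort, while delegating to a neighbor in a directed network is free. Their two main theorems give a pure strategy Nash equilibrium (NE) when types are deterministic, and when all efforts are zero. They name existence in the general case as their main open question, and list dependent types as a topic for further work.

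\paragraph{Contribution}
We answer the open question: every delegation game with independent types has a NE, and one can be computed in polynomial time (Theorem~\ref{thm:existence}). The theorem holds more generally whenever the probabilities $p_{i,j}$ of having the same type \emph{factorize}, meaning that $2p_{i,j}-1=y_iy_j$ for some reals $y_1,\dots,y_n$ and all $i\neq j$. We then prove a converse. If $1/2<p_{i,j}<1$ for all $i\ne j$ and these probabilities do not factorize, then some directed network, accuracies and efforts give a game without NE (Theorem~\ref{thm:characterization}). In this range, we thus know exactly which type distributions guarantee an equilibrium.

Our existence proof builds a sequence of best responses, so it also bears on dynamics. With independent types, best responses started from direct voting converge almost surely if the order of moves is random (Corollary~\ref{cor:random}), although a fixed order can make them cycle (Example~\ref{ex:cycle}). With deterministic types they converge from direct voting in every order, whatever the efforts (Proposition~\ref{prop:deterministic}). \citet{BGL19} had observed this in simulations where all agents have the same type. The two theorems are proved in the main text, and three auxiliary results in the Appendix.

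\paragraph{Related Work}
Apart from \citet{BGL19}, the closest work is by \citet{EGP19,EGP20}, who let agents have ordinal preferences over gurus. The first of these papers shows that, among connected undirected networks, exactly the trees have an equilibrium for all preferences, and that deciding existence is NP-complete even on complete networks. The second proves existence on complete networks for several classes of preferences. In one of them, an agent prefers a guru to voting when a symmetric distance between the two is below a personal bound. Up to the treatment of ties, these results cover delegation games on undirected trees and on complete networks (see the end of Section~\ref{sec:dependent}). They do not cover general networks.

Pure equilibria can fail to exist in several related models: with arbitrary utilities for gurus \citep{NSV21}, with agents who value voting power \citep{ZG21}, and with default delegations under random turnout \citep{BCG26}.

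Several of our tools are borrowed. Treating strongly connected components from the sinks upward is the method of \citet{BGL19} for deterministic types. Our addition is a recursion inside a component, which is needed because a component may contain no guru acceptable to all its members. Our game without NE is a ring, in the spirit of the three-agent example of \citet{EGP19} and of the dispute wheels of \citet{GSW02} in routing. Factorization is the one-factor condition of \citet{Spearman27}, and we use his tetrad criterion for it. The step from reachable equilibria to almost sure convergence is standard for weakly acyclic games \citep{Young93,FJS11}.

\section{Preliminaries}

\subsection{Types and Proximity}

We use the model of \citet{BGL19}, except that we allow dependent types. The set of agents is $N=\set{1,\dots,n}$. Their \emph{types} $\tau_1,\dots,\tau_n\in\set{0,1}$ have a joint distribution $\PP$. The \emph{proximity} of two distinct agents is $p_{i,j}=\PP(\tau_i=\tau_j)$, and we write
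\[
\rho_{i,j}=2p_{i,j}-1=\mathbb{E}\big[(2\tau_i-1)(2\tau_j-1)\big].
\]
The proximities \emph{factorize} if there are reals $y_1,\dots,y_n$ such that
\begin{equation}\label{eq:factor}
\rho_{i,j}=y_iy_j\qquad\text{for all } i\neq j .
\end{equation}
Independent types satisfy \eqref{eq:factor} with $y_i=2\PP(\tau_i=1)-1$. Deterministic types are the special case in which these numbers are all $\pm1$. Some dependent types satisfy \eqref{eq:factor} as well. If each $\tau_i$ is a copy of a common random bit, flipped independently with probability $\eta_i$, one can take $y_i=1-2\eta_i$.

\subsection{Delegation Games}

A \emph{delegation game} consists of $N$, $\PP$, a directed network $R\subseteq N^2$, and for each agent an \emph{accuracy} $q_i\le 1$ and an \emph{effort} $e_i\geq 0$ with $q_i-e_i\geq 1/2$. An agent $j\neq i$ is a \emph{neighbor} of $i$ if $(i,j)\in R$. In a \emph{profile} $\dd=(d_1,\dots,d_n)$, agent $i$ either votes ($d_i=i$) or delegates to a neighbor $d_i$, her \emph{proxy}. She is a \emph{guru} in the first case and a \emph{delegator} in the second. \emph{Direct voting} is the profile in which everybody votes.

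The \emph{path} of $i$ is the sequence $i,d_i,d_{d_i},\dots$. It either reaches a guru $d_i^*$, called the guru of $i$, or runs into a \emph{delegation cycle}. The utility $u_i(\dd)$ is $q_i-e_i$ if $i$ votes. It is $q_gp_{i,g}+(1-q_g)(1-p_{i,g})$ if her guru is $g\neq i$, and $1/2$ if she has no guru. We work with the equivalent utility $U_i=2u_i-1$. With $c_i=2q_i-1$ and $r_i=2(q_i-e_i)-1$, it reads
\begin{equation}\label{eq:utility}
U_i(\dd)=
\begin{cases}
r_i & \text{if $i$ votes},\\
\rho_{i,g}\,c_g & \text{if $i$ has guru $g\neq i$},\\
0 & \text{if $i$ has no guru}.
\end{cases}
\end{equation}
The constraints on $q_i$ and $e_i$ amount to $0\le r_i\le c_i\le 1$.

An \emph{improving move} is a change of strategy by one agent that strictly raises her utility. By a \emph{best response} we always mean an improving move that raises it as much as possible. An agent without improving moves is \emph{stable}, and a NE is a profile in which all agents are stable.

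\section{Existence of Equilibria}

\subsection{Camps, Values and Thresholds}\label{sec:camps}

In this subsection and the next, we fix $y_1,\dots,y_n$ satisfying \eqref{eq:factor}. Divide the agents into \emph{camps}. The agents with $y_i>0$ form one camp, those with $y_i<0$ form another, and each agent with $y_i=0$ forms a camp by herself. A profile is \emph{aligned} if it has no delegation cycle and every delegator is in the same camp as her proxy. In particular, direct voting is aligned.

For an agent with $y_i\neq0$, define her \emph{worth} $w_i$, her \emph{threshold} $t_i$, and her \emph{value} $v_i$ in an aligned profile $\dd$ by
\[
w_i=|y_i|\,c_i,\qquad t_i=r_i/|y_i|,\qquad v_i=v_i(\dd)=w_{d_i^*}.
\]
Her \emph{options} in $\dd$ are voting, with \emph{score} $t_i$, and delegating to a neighbor $j$ in her camp whose path avoids $i$, with score $v_j$. Her current strategy is one of her options.

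\begin{lemma}\label{lem:options}
In an aligned profile, agents with $y_i=0$ are stable. The improving moves of any other agent are the options that score higher than her current strategy, and her best responses are the improving moves of maximum score. Improving moves keep the profile aligned.
\end{lemma}

\begin{proof}
An agent with $y_i=0$ votes and obtains $r_i\ge0$, whereas any delegation gives her $0$. Let $y_i\neq0$. By \eqref{eq:factor} and \eqref{eq:utility}, an option gives $i$ a utility of $|y_i|$ times its score, which is nonnegative. Any other strategy either closes a cycle or leads to a guru in another camp. It thus gives utility at most $0$ and is not improving. Finally, taking an option creates no cycle and no delegation between camps.
\end{proof}

When $i$ takes an option, all agents whose path contains $i$ receive her new value, and no other value changes. In particular, the camps can be treated separately.

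The two known cases are easy to recognize in these terms. Deterministic types give $t_i\le w_i$ for all agents, and effortless voting with independent types gives $t_i\ge w_i$. In general both kinds of agents are present. An agent with $t_i<w_i$ can harm her followers by starting to delegate, and an agent with $t_i>w_i$ can harm them by starting to vote.

\subsection{Independent Types and Factorizing Proximities}

\begin{theorem}\label{thm:existence}
Every delegation game whose proximities factorize has a (pure strategy) NE. In particular, this holds for every delegation game with independent types. Moreover, in such a game:
\begin{enumerate}
\item[(a)] From every aligned profile, some sequence of at most $n^2$ best responses leads to a NE.
\item[(b)] From direct voting, some sequence of best responses leads to a NE with each agent moving at most twice and nobody returning to voting. Given $y_1,\dots,y_n$, it can be computed with $O(n(n+|R|))$ arithmetic operations and comparisons.
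\end{enumerate}
\end{theorem}

The proof rests on two lemmas. Fix a camp $K$ whose members have $y_i\ne0$. In these lemmas, ``neighbor'' means neighbor in $K$.

For $A\subseteq K$, let $\partial A$ be the set of agents in $K\setminus A$ who are neighbors of some member of $A$. We call $A$ \emph{insulated} in an aligned profile if the paths of all agents in $\partial A$ avoid $A$. An \emph{exit} of $i\in A$ from $A$ is a neighbor $j\in\partial A$ of $i$ with $v_j>t_i$. Improving moves by members of an insulated set $A$ do not change the paths of the agents in $\partial A$. Hence they preserve insulation, the values on $\partial A$, and all exits. For nonempty $A$ we write
\[
T=\max_{i\in A}t_i,\qquad M=\max_{j\in A\cup\partial A}v_j .
\]
Note that $M$ depends on the profile and $T$ does not. We call $A$ \emph{strongly connected} if the subgraph of $R$ induced by $A$ is. The first lemma says when the value $M$ can be spread over all of $A$.

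\begin{lemma}\label{lem:spread}
Let $A\subseteq K$ be nonempty, strongly connected, and insulated in an aligned profile. Suppose that in this profile
\begin{enumerate}
\item[(S1)] no guru in $A$ has an exit from $A$, and
\item[(S2)] $M\geq t_i$ for all $i\in A$, with strict inequality if $i$ is a guru.
\end{enumerate}
Then some sequence of best responses by members of $A$ leaves all members of $A$ stable and with value $M$. All its moves are delegations, and no agent moves twice.
\end{lemma}

\begin{proof}
Keep $M$ fixed at its initial value, and let $X$ be the current set of agents in $A\cup\partial A$ with value $M$. Call $i\in A$ \emph{eligible} if she has a neighbor $j\in X$ such that either $v_i<M$, or $i$ is a guru and $d_j^*\neq i$. As long as some agent $i$ is eligible, let her delegate to such a neighbor $j$.

We claim that each of these moves is a best response, and that it preserves (S1), (S2) and the fact that $M$ is the largest value on $A\cup\partial A$. In both cases of eligibility the path of $j$ avoids $i$, so delegating to $j$ is an option with score $M$. No option of $i$ scores more. Her current score is less than $M$: it is $t_i<M$ if she is a guru, and $v_i<M$ otherwise. So the move is a best response. It creates no guru, and every value that it changes becomes $M$. This proves the claim. After her move, $i$ remains a delegator with value $M$ and is never eligible again. The process therefore stops, and nobody moves twice.

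At the end we have $A\subseteq X$. Indeed, $X$ is nonempty, and from any member of $A$ one can reach $X$ along arcs of $R$ that start in $A$. If some member of $A$ lay outside $X$, then some member of $A\setminus X$ would have a neighbor in $X$, and she would be eligible.

Every delegator in $A$ now has score $M$, so she is stable. Let $i\in A$ be a guru. Her neighbors in $A$ lie in $X$ and she is not eligible, so she is the guru of all of them, and delegating to them is not an option. Her neighbors in $\partial A$ have value at most $t_i$ by (S1). So she is stable too.
\end{proof}

If (S1) holds but (S2) fails, we let an agent with the largest threshold vote and stabilize the other agents around her. Should she then want to delegate, there must be a value that exceeds \emph{every} threshold in $A$, and Lemma~\ref{lem:spread} applies after all.

\begin{lemma}\label{lem:stabilize}
Let $A\subseteq K$ be insulated in an aligned profile $\dd$.
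\begin{enumerate}
\item[(a)] Some sequence of at most $|A|^2$ best responses by members of $A$ leaves all members of $A$ stable.
\item[(b)] Suppose that, in $\dd$, every delegator in $A$ has an exit from $A$. Then the sequence can be chosen so that all moves are delegations, gurus of $\dd$ move at most twice, and delegators of $\dd$ move at most once.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $m=|A|$. If $m\le 1$, at most one best response is needed. Under the hypothesis of (b) it is a delegation, since voting is never a best response for an agent with an exit. Let $m\geq2$.

\medskip\noindent
\emph{Case 1: $A$ is not strongly connected.} Split $A$ into nonempty sets $A_1$ and $A_2$ with no arc from $A_1$ to $A_2$. Then $\partial A_1\subseteq\partial A$, so $A_1$ is insulated. Stabilize it by induction. The path of any member of $A_1$ stays in $A_1$ or leaves it through $\partial A$. Hence the paths of all agents in $A_1\cup\partial A$ avoid $A_2$. Since $\partial A_2\subseteq A_1\cup\partial A$, the set $A_2$ is insulated, and we stabilize it by induction. This changes no path of an agent in $A_1\cup\partial A$, so the members of $A_1$ remain stable. We have used at most $|A_1|^2+|A_2|^2\le m^2$ moves.

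An exit of $i$ from $A$ is also an exit from the part that contains $i$. So (b) follows by induction as well.

\medskip\noindent
\emph{Case 2: $A$ is strongly connected.} We proceed in up to four steps.

\emph{Step 1.} As long as some guru in $A$ has an exit, let her play a best response. She has one, because delegating to her exit is an improving move. Each such move turns a guru into a delegator, so nobody moves twice, and at the end (S1) holds. If (S2) also holds, we finish by Lemma~\ref{lem:spread}, with at most $2m\le m^2$ moves in total.

\emph{Step 2.} Otherwise $M\le T$ in the current profile. In particular,
\begin{equation}\label{eq:boundary}
v_j\le T\qquad\text{for all } j\in\partial A,
\end{equation}
and these values never change. If $M=T$, the failure of (S2) provides a guru $k\in A$ with $t_k=T$. If $M<T$, choose any $k\in A$ with $t_k=T$. If she is a delegator, all her delegation options score less than $T$, so voting is a best response, and we let her play it. In either case $k$ is now a guru. By \eqref{eq:boundary} she has no exit from $A$, so she did not move in Step~1. Steps~1 and~2 thus take at most $m$ moves together.

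\emph{Step 3.} Let $A'=A\setminus\set{k}$. As $k$ votes and $\partial A'\subseteq\partial A\cup\set{k}$, the set $A'$ is insulated. Stabilize it by induction, with at most $(m-1)^2$ moves. If $k$ is now stable, we are done.

\emph{Step 4.} Otherwise $k$ has a neighbor with value above $t_k=T$. So $M>T$ in the current profile, and (S2) holds for $A$. So does (S1): the gurus in $A'$ have no exit from $A$ because they are stable, and $k$ has none by \eqref{eq:boundary}. We finish by Lemma~\ref{lem:spread}. Afterwards every member of $A$ has value $M>T$, so by \eqref{eq:boundary} her path does not enter $\partial A$. Thus $A$ contains a guru. This guru did not move in Step~4, which therefore takes at most $m-1$ moves.

The total is at most $m+(m-1)^2+(m-1)=m^2$, which proves (a).

Now assume the hypothesis of (b). Step~1 preserves it, and moves only gurus of $\dd$, each at most once. If we finish right after Step~1, each agent moves at most once more, and (b) holds. Otherwise $k$ has no exit, so she is already a guru and Step~2 makes no move. The set $A'$ then satisfies the hypothesis of (b). By induction, all moves in Step~3 are delegations. Agents who delegate at the start of Step~3 move at most once in it, and the others, who have not moved before, at most twice. A delegation only passes on a value already present on $A\cup\partial A$. So $M\le T$ still holds after Step~3, agent $k$ is stable, and Step~4 does not occur. This proves (b).
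\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Apply Lemma~\ref{lem:stabilize} with $A=K$, first to the camp with $y_i>0$ and then to the camp with $y_i<0$. Each is insulated, as $\partial K=\emptyset$. By Lemma~\ref{lem:options} the resulting profile is a NE, and at most $n^2$ moves were made. Direct voting has no delegators, so part~(b) of Lemma~\ref{lem:stabilize} applies to it. In that case the recursion makes at most $2n$ calls on nonempty sets and at most $2n$ moves. Each call and each move requires $O(n+|R|)$ operations, to compute the values, to find a split, or to find the next mover.
\end{proof}

The equilibria of Theorem~\ref{thm:existence} also resist coalitions, by the following simple observation.

\begin{fact}\label{fact:strong}
In a NE of any delegation game, no nonempty set of agents can change their strategies so that all of them strictly gain (proof in Appendix~\ref{app}).
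\end{fact}

\subsection{Dependent Types}\label{sec:dependent}

We say that a type distribution $\PP$ \emph{guarantees equilibria} if every delegation game with this distribution has a NE, whatever the directed network, the accuracies and the efforts.

\begin{theorem}\label{thm:characterization}
Let $\PP$ be a joint distribution of types with $1/2<p_{i,j}<1$ for all $i\neq j$. Then $\PP$ guarantees equilibria if and only if its proximities factorize. If they do not, there is a game without NE whose network consists of a directed cycle on four agents, all other agents being isolated.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{thm:existence}. For the other, suppose that the proximities do not factorize. Put $D_{ij}=-\ln\rho_{i,j}$, so that $0<D_{ij}<\infty$.

\medskip\noindent
\emph{Choosing four agents.} We claim that there are distinct agents $i,j,k,l$ for which the sums
\[
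D_{ij}+D_{kl},\qquad D_{ik}+D_{jl},\qquad D_{il}+D_{jk}
\]
are not all equal. This is the classical tetrad criterion, and we recall the argument. Positive $\rho_{i,j}$ factorize if $n\le2$, so $n\geq3$. Suppose that the three sums always agree. For distinct $i,j,k$ let $z_i=(D_{ij}+D_{ik}-D_{jk})/2$. This number is unchanged when $j$ or $k$ is replaced by a fourth agent, so it depends only on $i$. Computing $z_i$ and $z_j$ from the same triple gives $z_i+z_j=D_{ij}$. Then $y_i=\exp(-z_i)$ satisfies \eqref{eq:factor}, a contradiction.

\medskip\noindent
\emph{Naming them.} Let $\Pi_1,\Pi_2,\Pi_3$ be the three ways to split these four agents into two pairs, ordered so that their sums satisfy $S_1\le S_2\le S_3$. Then $S_1<S_3$. We will name one of the agents $4$, and name her partners in $\Pi_1,\Pi_2,\Pi_3$ as $1,3,2$ respectively. Thus
\[
S_1=D_{14}+D_{23},\qquad S_2=D_{34}+D_{12},\qquad S_3=D_{24}+D_{13}.
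\]
We claim that agent $4$ can be chosen so that
\begin{align*}
\text{(i)}\quad & D_{14}<D_{13}+D_{34}, & \text{(ii)}\quad & D_{14}<D_{12}+D_{24},\\
\text{(iii)}\quad & D_{23}<D_{24}+D_{34}, & \text{(iv)}\quad & D_{13}<D_{12}+D_{24}+D_{34}.
\end{align*}
View $D$ as a length. Any three of the four agents span a triangle with one side from each of $\Pi_1,\Pi_2,\Pi_3$. Suppose first that, in every triangle, the side from $\Pi_1$ is shorter than the other two sides together. Then (i)--(iii) hold for every choice of agent~$4$. Choosing her in a longest pair of $\Pi_3$ gives $D_{13}\le D_{24}$, and hence (iv).

Otherwise, let $4$ be the agent outside an offending triangle, so that $D_{23}\ge D_{12}+D_{13}$. Now $S_1\le S_2$ gives $D_{14}+D_{13}\le D_{34}$, which implies (i) and (iv). Likewise $S_1<S_3$ gives $D_{14}+D_{12}<D_{24}$, which implies (ii). It also gives $D_{23}<S_1\le S_2<D_{34}+D_{24}$, which is (iii).

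\medskip\noindent
\emph{Choosing accuracies and efforts.} We want agent $i$ to prefer a guru $a_i$ to voting, and voting to a guru $b_i$, where
\[
(a_1,a_2,a_3,a_4)=(3,3,4,1),\qquad (b_1,b_2,b_3,b_4)=(2,4,1,3).
\]
That is, we want
\begin{equation}\label{eq:pattern}
0<\rho_{i,b_i}\,c_{b_i}<r_i<\rho_{i,a_i}\,c_{a_i}\qquad (i=1,2,3,4).
\end{equation}
To this end we look for reals $\ell_1,\dots,\ell_4$ with
\begin{align}
\max(D_{13}+\ell_3,\ \ell_1)&<D_{12}+\ell_2,\label{eq:l1}\\
\max(D_{23}+\ell_3,\ \ell_2)&<D_{24}+\ell_4,\label{eq:l2}\\
\max(D_{34}+\ell_4,\ \ell_3)&<D_{13}+\ell_1,\label{eq:l3}\\
\max(D_{14}+\ell_1,\ \ell_4)&<D_{34}+\ell_3.\label{eq:l4}
\end{align}
Let $\lambda=\min(D_{24}-D_{23},\ D_{12}+D_{24}-D_{13})$. By (iii) and (iv) we have $\lambda>-D_{34}$. By $S_1<S_3$ and (ii) we have $\lambda>D_{14}-D_{13}$. Choose $\ell_1$ with
\[
\max(D_{34}-D_{13},\ \lambda-D_{13})<\ell_1<\min(D_{12}+D_{24},\ \lambda+D_{34}-D_{14}).
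\]
This is possible. Both lower bounds are below $D_{24}$, since $D_{34}<S_2\le S_3$ and $\lambda<D_{24}$. Both are also below $\lambda+D_{34}-D_{14}$, the first because $\lambda>D_{14}-D_{13}$ and the second by (i). Now set
\[
\ell_2=D_{24}-\varepsilon,\qquad \ell_3=\lambda-2\varepsilon,\qquad \ell_4=0 .
\]
For every $\varepsilon>0$, the definition of $\lambda$ gives \eqref{eq:l2} and $D_{13}+\ell_3<D_{12}+\ell_2$. The remaining inequalities in \eqref{eq:l1}--\eqref{eq:l4} hold strictly at $\varepsilon=0$, by the choice of $\ell_1$ and by $\lambda>-D_{34}$. So all of them hold for small $\varepsilon>0$.

Adding a constant to all $\ell_i$ preserves \eqref{eq:l1}--\eqref{eq:l4}, so we may assume $\ell_i\ge0$. With $c_i=\exp(-\ell_i)$, these inequalities say that $\rho_{i,b_i}c_{b_i}<\min(\rho_{i,a_i}c_{a_i},\,c_i)$. Choose $r_i$ strictly between the two sides. Then \eqref{eq:pattern} holds and $0<r_i<c_i\le1$, so $q_i=(1+c_i)/2$ and $e_i=(c_i-r_i)/2$ are admissible. Give all other agents any admissible parameters.

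\medskip\noindent
\emph{There is no NE.} Let $R$ be the cycle $1\to2\to3\to4\to1$, and suppose that $\dd$ is a NE. We apply \eqref{eq:pattern} in each of the following cases, which cover all profiles.
\begin{itemize}
\item Agent $3$ votes. Then $2$ delegates, as $a_2=3$. So $1$ delegates, as $a_1=3$. So $4$ votes, as $b_4=3$. But then $3$ gains by delegating, as $a_3=4$.
\item Agent $3$ delegates and $4$ votes. Then $2$ votes, as $b_2=4$. So $1$ votes, as $b_1=2$. But then $4$ gains by delegating, as $a_4=1$.
\item Agents $3$ and $4$ delegate and $1$ votes. Then $3$ gains by voting, as $b_3=1$.
\item Agents $3$, $4$ and $1$ delegate. Then $1$ has guru $b_1=2$ or no guru, and gains by voting.
\end{itemize}
Each case contradicts the assumption that $\dd$ is a NE.
\end{proof}

The last part of the proof uses only \eqref{eq:pattern}, which can be met with simple numbers.

\begin{example}
Let $R$ be the cycle $1\to2\to3\to4\to1$. Suppose that $\tau_1=\tau_4$ and $\tau_2=\tau_3$ always hold, and that $\PP(\tau_1=\tau_2)=3/4$. Let the accuracies be $(0.8,\,0.8,\,0.9,\,1)$ and the efforts $(0.125,\,0,\,0.2,\,0.25)$. For agents $1$ to $4$, the inequalities \eqref{eq:pattern} read
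\[
0.3<0.35<0.4,\qquad 0.5<0.6<0.8,\qquad 0.3<0.4<0.5,\qquad 0.4<0.5<0.6 .
\]
So this game has no NE.
\end{example}

\paragraph{Discussion}
Arbitrarily weak dependence can destroy the guarantee. Take $n\ge4$ independent types with $1/2<\PP(\tau_i=1)<1$, and add $\varepsilon(2\tau_1-1)(2\tau_2-1)$ to the probability of each type vector. For small $\varepsilon\neq0$ this is a distribution in which $\rho_{1,2}$ has changed and no other $\rho_{i,j}$ has. Hence $\rho_{1,2}\rho_{3,4}\neq\rho_{1,3}\rho_{2,4}$, the proximities do not factorize, and Theorem~\ref{thm:characterization} gives a game without NE.

The freedom to choose the network matters here. If $c_i>0$, agent $i$ prefers guru $j$ to voting exactly when the symmetric quantity $\rho_{i,j}c_ic_j$ exceeds $r_ic_i$. Preferences of this form are distance-based in the sense of \citet{EGP20}, who show that they admit an equilibrium on complete networks.

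\section{Best Response Dynamics}

Theorem~\ref{thm:existence} starts from an aligned profile and chooses the order of moves. We now ask how much these two choices matter.

\subsection{Convergence}

The starting profile can be arbitrary, provided that every agent strictly prefers voting to a coin toss.

\begin{proposition}\label{prop:any}
Suppose that the proximities factorize and that $q_i-e_i>1/2$ for all $i$. Then from every profile, some sequence of at most $2n^2$ best responses leads to a NE (proof in Appendix~\ref{app}).
\end{proposition}

The order can be left to chance. In each step of the \emph{random dynamics}, an agent is drawn uniformly at random. If she is not stable, she plays one of her best responses, again drawn uniformly at random.

\begin{corollary}\label{cor:random}
If the proximities factorize, the random dynamics reaches a NE with probability one from every aligned profile, and in particular from direct voting. If also $q_i-e_i>1/2$ for all $i$, it does so from every profile.
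\end{corollary}

\begin{proof}
By Lemma~\ref{lem:options}, Theorem~\ref{thm:existence} and Proposition~\ref{prop:any}, every profile visited is within $2n^2$ best responses of a NE. Any given best response is played next with probability at least $n^{-2}$. So each block of $2n^2$ steps ends in a NE with probability at least $n^{-4n^2}$, whatever happened before, and a NE is never left.
\end{proof}

For deterministic types, every order works. Here the camps are the sets of agents of equal type.

\begin{proposition}\label{prop:deterministic}
In a delegation game with deterministic types, every sequence of improving moves that starts from an aligned profile, such as direct voting, is finite (proof in Appendix~\ref{app}).
\end{proposition}

\subsection{Cycling in a Fixed Order}

\citet{BGL19} prove that best responses started from direct voting converge in every order when types are independent and voting is effortless. Neither their result nor Proposition~\ref{prop:deterministic} extends to all games with independent types.

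\begin{example}\label{ex:cycle}
Six agents lie on the directed cycle $1\to2\to\dots\to6\to1$. Their types are independent with $\PP(\tau_i=1)=3/4$, so $y_i=1/2$. The other parameters are
\[
\begin{array}{c|cc|cc}
\text{agents} & q_i & e_i & w_i & t_i\\ \hline
1,\,4 & 0.6 & 0 & 0.1 & 0.4\\
2,\,5 & 1 & 0.45 & 0.5 & 0.2\\
3,\,6 & 0.8 & 0.25 & 0.3 & 0.2
\end{array}
\]
Agents $1$ and $4$ prefer delegating exactly when it gives them guru $2$ or $5$. The others prefer it exactly when it gives them a guru other than $1$ and $4$. Start from direct voting, and let the agents take turns in the order $1,4,2,5,3,6$, each playing a best response if she has one. Table~\ref{tab:cycle} shows the result. Rounds $2$ and $6$ end in the same profile, so rounds $3$ to $6$ repeat forever. The game does have a NE: agent $2$ votes and everybody else delegates.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{c|cccccc}
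Round & Agent 1 & Agent 4 & Agent 2 & Agent 5 & Agent 3 & Agent 6\\ \hline
1 & 2, D & 5, D & 3, D & 6, D & 6, D & none, V\\
2 & 6, V & 6, V & 4, V & 6, D & 4, V & 1, V\\
3 & 2, D & 6, V & 3, D & 6, D & 4, V & 3, D\\
4 & 3, V & 1, V & 3, D & 1, V & 4, V & 1, V\\
5 & 3, V & 5, D & 3, D & 6, D & 6, D & 1, V\\
6 & 6, V & 6, V & 4, V & 6, D & 4, V & 1, V
\end{tabular}
\caption{The dynamics of Example~\ref{ex:cycle}. Each entry gives the guru that the agent would obtain by delegating at her turn, and her choice (D: delegate, V: vote).}
\label{tab:cycle}
\end{table}

\section{Conclusions and Future Work}

Delegation games with independent types always have a pure equilibrium, and agents can reach one from direct voting by their own best responses. The reason is that the members of a camp rank gurus in the same way and differ only in their thresholds for voting. For proximities strictly between $1/2$ and $1$, factorization is exactly what a type distribution needs in order to guarantee equilibria.

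Several questions remain. Theorem~\ref{thm:characterization} does not classify distributions in which some proximities equal $1$ or are at most $1/2$. Its counterexamples use directed networks, and we do not know which distributions guarantee equilibria on all undirected networks. Finally, our bound on the expected duration of the random dynamics is exponential, and it would be useful to know whether a polynomial bound holds.

\appendix

\section{Proofs of Fact~\ref{fact:strong} and Propositions~\ref{prop:any} and~\ref{prop:deterministic}}\label{app}

\begin{proof}[Proof of Fact~\ref{fact:strong}]
Let $\dd$ be a NE, and suppose that a nonempty set $S$ of agents deviates to a profile $\dd'$ in which all of them strictly gain. For $i\in S$ we have $U_i(\dd')>U_i(\dd)\ge r_i\ge0$. So in $\dd'$ every member of $S$ delegates and has a guru. Follow the path in $\dd'$ of some member of $S$, and let $j$ be the last member of $S$ on it. The agents after $j$ on this path act as in $\dd$. Hence $j$ obtains the same guru by deviating from $\dd$ alone, which is an improving move. This is a contradiction.
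\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
By Theorem~\ref{thm:existence}(a), it suffices to reach an aligned profile with at most $n^2$ best responses. Call an agent \emph{anchored} if her path stays in her camp and reaches a guru. Gurus are anchored, and so is everybody on the path of an anchored agent. A profile is aligned exactly when all agents are anchored.

A \emph{culprit} is an unanchored agent who lies on a delegation cycle or has an anchored proxy. The path of any unanchored agent contains a culprit: a member of the cycle in which it ends, or else the last unanchored agent on it. A culprit $i$ has no guru or has a guru in another camp. So $U_i\le0<r_i$, and she has a best response. Let her play one. Her utility becomes positive, so she now has a guru in her own camp, possibly herself. In particular no new cycle arises. All anchored agents remain anchored, since their paths do not contain $i$.

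If $i$ is now anchored, the number of unanchored agents has dropped. If she is not, the set of anchored agents is unchanged, because only paths through $i$ have changed. Her new proxy is then unanchored. Indeed, an anchored proxy would lie in the camp of her guru, which is the camp of $i$, and $i$ would be anchored. So $i$ is no longer a culprit, and nobody has become one.

With $s$ unanchored agents there are at most $s$ culprits, so $s$ drops after at most $s$ moves. An aligned profile is thus reached after at most $n+(n-1)+\dots+1\le n^2$ moves.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:deterministic}]
We use a lexicographic potential, a standard device \citep[see, e.g.,][]{HKM13}. By Lemma~\ref{lem:options}, all profiles in the sequence are aligned. Since $|y_i|=1$, scores equal utilities, and $w_i=c_i\ge r_i=t_i$ for all $i$.

Suppose that a move raises the utility of $i$ from $U$ to $U'$. The only other agents affected are the delegators whose path contains $i$, and their new utility is the new value of $i$. This value is $U'$ if $i$ now delegates, and $w_i\geq t_i=U'$ if she now votes. So every agent whose utility changes ends up strictly above $U$. Hence, for each $\theta\le U$, the number of agents with utility at most $\theta$ does not grow, and for $\theta=U$ it drops. The vector of utilities, sorted in nondecreasing order, therefore increases lexicographically. As there are finitely many profiles, the sequence is finite.
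\end{proof}

\end{document}
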